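# How many degrees of freedom do the exponents of a fractional polynomial cost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the statistical price of learning the exponents of fractional polynomial models (FPM) is determined. We consider uniformly bounded $n$-term fractional polynomials with arbitrary real exponents, observed at $l$ quasi-uniform points of a positive interval in Gaussian noise of known variance $\sigma^2$. For $\log l\ll n\ll l$, the minimax mean squared error is shown to be asymptotic to
$$\frac{\sigma^2}{l}\Big(n+\min\Big\{n,\frac{\log^2 l}{\pi^2}\Big\}\Big).$$
Thus the cost of the exponents saturates, and a large model has $n$ degrees of freedom rather than $2n$. For $n\ll\log l$, the error is asymptotic to $2\sigma^2(n/l)\log((\log l)/n)$. If the exponents are bounded by $l^\tau$ with $0<\tau<1$, the constant $1/\pi^2$ becomes $\tau(2-\tau)/\pi^2$. In that case, provided that $n\le l^{(1-\tau)/3}$, the same formulas give the minimax excess generalization error for independent inputs whose density is bounded above and away from zero.

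*Keywords:* Learning theory; Fractional polynomial; Degrees of freedom; Minimax risk; Rational approximation

## 1. Introduction

The error of a model fitted to $l$ noisy examples is commonly predicted by counting parameters. For a linear model of dimension $d$ the count is exact: the minimax mean squared error is $\sigma^2d/l$. For a nonlinear model it is a convention, and it is important to know when the convention is right.

A fractional polynomial $\sum_{j=1}^nc_jx^{t_j}$ has $n$ coefficients and $n$ exponents. Following Royston and Altman (1994), practitioners charge it about $2n$ degrees of freedom. Lei, Ding, and Ding (2014) let the exponents vary over a real interval, computed the pseudo-dimension of the resulting class, and derived a penalty of Schwarz type. For sums of complex exponentials on an equispaced grid, Ostrovskii (2024) obtained the minimax error up to logarithmic factors. Bounds of these kinds cannot distinguish $n$ from $2n$, so they do not tell us whether the exponents cost anything.

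Two older lines of work point in opposite directions. An unidentified nonlinear parameter can inflate a likelihood ratio by an iterated logarithm (Hartigan, 1985), which suggests that an exponent costs more than a coefficient. On the other hand, inversion of the Laplace transform resolves only logarithmically many components per unit of logarithmic scale (McWhirter & Pike, 1978), which suggests that it costs less. The latter effect also governs the approximation of a fixed singular function by rational functions or exponential sums (Newman, 1964; Trefethen, Nakatsukasa, & Weideman, 2021). Darrow (2026) recently obtained sharp term counts of the form $\text{const}\cdot\log^2(1/\varepsilon)/\pi^2$ for such problems. These results count the terms needed for a given target, or the dimensions of a linear problem. They do not give the risk over the nonlinear class of all $n$-term sums.

In this paper, we compute that risk with its exact constant. For a bounded target with unrestricted exponents and a quasi-uniform design, the numbers of degrees of freedom are as follows.

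| Number of terms | Degrees of freedom |
|---|---|
| $n\ll\log l$ | $2n\log((\log l)/n)$ |
| $\log l\ll n\le\pi^{-2}\log^2l$ | $2n$ |
| $\pi^{-2}\log^2l\le n\ll l$ | $n+\pi^{-2}\log^2l$ |

The saturation has a geometric cause. Once the exponents have been roughly located, all remaining changes in them are absorbed by adjoining one fixed set of about $\pi^{-2}\log^2l$ exponents, whatever the value of $n$. Conversely, the model contains an almost flat piece of the matching dimension. To the best of our knowledge, neither the saturation nor these exact asymptotics have been established before.

This paper is organized as follows. Section 2 states the problem and the results. Sections 3 and 4 treat estimation and approximation errors, and Section 5 balances them. Section 6 gives matching lower bounds. Section 7 deals with random inputs, and Section 8 concludes.

## 2. Statement of the problem

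Fix $0<a<b$, $B>0$, $\sigma>0$ and $\tau\in(0,\infty]$. The hypothesis space is
$$\mathcal H_n=\Big\{f(x)=\sum_{j=1}^nc_jx^{t_j}\ \Big|\ c_j,t_j\in\mathbb R,\ |t_j|\le l^\tau,\ \sup_{[a,b]}|f|\le B\Big\},$$
where $\tau=\infty$ means that the exponents are unrestricted. This differs from the class of Lei et al. (2014) in two ways: the function is bounded instead of its coefficients, and the range of exponents grows with $l$.

We observe $y_i=f(x_i)+\sigma\xi_i$ for $1\le i\le l$, where $f\in\mathcal H_n$ and the $\xi_i$ are independent standard normal variables. Estimators are arbitrary and may use $n,B,\sigma,\tau$. The design is *quasi-uniform* if $a=x_0<x_1<\dots<x_l<x_{l+1}=b$ and all gaps lie between two fixed positive multiples of $1/l$. Write $\|h\|_{\mathbf x}^2=\sum_{i=1}^lh(x_i)^2$ and define the *degrees of freedom*
$$D_{n,l}=\sigma^{-2}\inf_{\hat f}\sup_{f\in\mathcal H_n}\mathbb E\|\hat f-f\|_{\mathbf x}^2 .$$
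Put $\bar\tau=\min\{\tau,1\}$ and $\kappa=\bar\tau(2-\bar\tau)/\pi^2$.

**Theorem 1.** *Let the design be quasi-uniform, $l\to\infty$, and $1\le n=o(l)$.*

1. *If $n/\log l\to\infty$, then $D_{n,l}\sim n+\min\{n,\kappa\log^2l\}$.*
2. *If $n/\log l\to0$, then $D_{n,l}\sim2n\log((\log l)/n)$.*
3. *If $n\asymp\log l$, then $(2-o(1))n\le D_{n,l}=O(n)$.*

When the inputs are drawn from a law $\rho$, the excess generalization error under squared loss is $\|\hat f-f\|_\rho^2=\int(\hat f-f)^2d\rho$.

**Theorem 2.** *Let $0<\tau<1$ and $1\le n\le l^{(1-\tau)/3}$. Let the $x_i$ be drawn independently of each other and of the noise from a fixed law $\rho$ whose density on $[a,b]$ lies between two positive constants. Then the three conclusions of Theorem 1 hold with $D_{n,l}$ replaced by*
$$l\sigma^{-2}\inf_{\hat f}\sup_{f\in\mathcal H_n}\mathbb E\|\hat f-f\|_\rho^2 .$$

For later reference we introduce some notation. Set $L=\log l$, and assume that $l$ is large and $n\le l$. Positive constants $c,C$ depend only on the fixed data, unless a subscript shows otherwise.

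The substitution $u=\log(x/a)/\log(b/a)$ turns powers into exponentials $e^{\lambda u}$ on $[0,1]$, with $|\lambda|\le T_*:=l^\tau\log(b/a)$. The gaps between the design points $u_i$ lie in $[1/(Ql),Q/l]$ for a constant $Q$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to $[0,1]$.

For a real multiset $\Lambda$, let $V(\Lambda)$ be the solution space of $\prod_{\lambda\in\Lambda}(\partial-\lambda)h=0$, where $\partial=d/du$. Unions of multisets add multiplicities. Let $\mathcal E_k$ be the union of all $V(\Lambda)$ with $|\Lambda|=k$. A nonzero element of $\mathcal E_k$ has fewer than $k$ zeros, so
$$\int_0^1|h'|\le2k\|h\|_\infty,\qquad h\in\mathcal E_k. \tag{2.1}$$

Let $\mathcal F$ consist of the $f\in\mathcal E_n$ with exponents in $[-T_*,T_*]$ and $\|f\|_\infty\le B$. The class $\mathcal H_n$ is uniformly dense in $\mathcal F$. Estimators may be truncated at $\pm B$, and their risk is then continuous in $f$. Hence the two classes have the same minimax risk, and we work with $\mathcal F$.

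## 3. Estimation error

The design enters the proof of Theorem 1 only through Lemma 3 below. We use the inequality of Borwein and Erdélyi (1996),
$$|h'(0)|\le(2k-1)w^{-1}\max_{[-w,w]}|h|,\qquad h\in\mathcal E_k,\ w>0 .$$
It extends from distinct to repeated exponents by a limit.

**Lemma 3.** *For $h\in\mathcal E_k$ and $1\le j\le k$,*
$$\sum_{j\le i\le l+1-j}h(u_i)^2\le Cl\,\frac kj\,\|h\|_2^2, \tag{3.1}$$
$$l\|h\|_2^2\le C\|h\|_{\mathbf x}^2+C\int_0^1|hh'|. \tag{3.2}$$

**Proof.** Let $h\in V(\Lambda)$ and $w=j/(2Ql)$. By the Hahn–Banach theorem, the functional $g\mapsto g'(0)$ on $V(\Lambda)$ is represented by a measure on $[-w,w]$ of total variation at most $2k/w$. Since $V(\Lambda)$ is translation invariant, Minkowski's inequality gives
$$\|h'\|_{L^2[w,1-w]}\le(2k/w)\|h\|_2 .$$
The intervals $I_i$ of length $1/(Ql)$ centered at the points in (3.1) do not overlap and lie in $[w,1-w]$. Summing $h(u_i)^2\le Ql\int_{I_i}h^2+2\int_{I_i}|hh'|$ proves (3.1).

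For (3.2), assign each $u$ to its nearest design point. Each resulting cell $I_i'$ has length at most $2Q/l$, and on it $h^2\le h(u_i)^2+2\int_{I_i'}|hh'|$. Integrate and sum. □

We next need to combine many linear models. The following tool is a continuous-time form of the progressive mixture rule (see Catoni, 2004). It uses the same mechanism as the relation between information and mean squared error of Guo, Shamai, and Verdú (2005).

**Lemma 4.** *Let $Y\sim N(\theta,vI_l)$, and let $W_1,\dots,W_N$, $N\ge2$, be subspaces of dimension at most $d$. There is an estimator such that, for all $\theta$,*
$$\mathbb E|\hat\theta-\theta|^2\le\min_J\operatorname{dist}(\theta,W_J)^2+v\big(\sqrt d+\sqrt{2\log N}\big)^2 .$$

**Proof.** Take $v=1$. Adding an independent Brownian bridge to $sY$ gives a process $Y_s$, $0\le s\le1$, which is a Brownian motion with drift $\theta$. Fix $s_0\in(0,1)$. For $s\ge s_0$, let $p_J(s)$ be the projection of $Y_s/s$ on $W_J$. Then $\mathbb E|p_J(s)-\theta|^2\le\operatorname{dist}(\theta,W_J)^2+d/s$.

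For an adapted square integrable process $p$, put
$$Z[p](s)=\exp\Big(\int_{s_0}^s\langle p,dY\rangle-\frac12\int_{s_0}^s|p|^2\Big).$$
Then $dZ[p]=Z[p]\langle p,dY\rangle$, and
$$2\,\mathbb E\log Z[p](1)=\int_{s_0}^1\big(|\theta|^2-\mathbb E|p-\theta|^2\big).$$
Let $\bar p=\sum_JZ[p_J]p_J/\sum_JZ[p_J]$. The differential equation shows that $Z[\bar p]=N^{-1}\sum_JZ[p_J]$, which is at least $N^{-1}Z[p_J]$ for each $J$. Hence
$$\int_{s_0}^1\mathbb E|\bar p-\theta|^2\le\int_{s_0}^1\mathbb E|p_J-\theta|^2+2\log N .$$
Let $\hat\theta$ be the average of $\bar p$ over $[s_0,1]$. By convexity, its risk is at most
$$\operatorname{dist}(\theta,W_J)^2+\frac d{s_0}+\frac{2\log N}{1-s_0}.$$
Optimize over $s_0$. The extra randomness can be removed by taking the conditional expectation given $Y$. □

## 4. Approximation error

In this section $\mathcal F$ is approximated by finitely many linear spaces. Put
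$$T=ln^3L^5,\qquad T_0=\min\{T,T_*\},\qquad L_0=\log(1+T_0),\qquad L_1=\log T .$$
We always have $L_0\asymp L_1\asymp L$. If $n\le L^3$, then $L_0\sim\bar\tau L$ and $L_1\sim L$.

### 4.1. Removing very large exponents

**Lemma 5.** *For each $f\in\mathcal F$ there is $f^\circ\in\mathcal F$ with exponents in $[-T_0,T_0]$ and $\|f-f^\circ\|_{\mathbf x}\le C$.*

**Proof.** Suppose that $f$ has an exponent $-t<-T$. The function
$$\frac{1+z/t}{1+z/T}=\frac Tt+\Big(1-\frac Tt\Big)\frac T{z+T}$$
is the Laplace transform of a probability measure $\omega$ on $[0,\infty)$ with mean at most $1/T$. On $(0,1)$, the convolution $g=\omega*(f1_{[0,1]})$ satisfies $(1+\partial/T)g=(1+\partial/t)f$. Thus $g\in\mathcal F$, with the exponent $-t$ replaced by $-T$.

By (2.1), $f1_{[0,1]}$ has total variation at most $Cn$, so $\int_0^1|f-g|\le Cn/T$. Exponents above $T$ are treated after the reflection $u\mapsto1-u$. At most $n$ such steps give $f^\circ$ with $\|f-f^\circ\|_2^2\le Cn^2/T$. By (3.1), $\|f-f^\circ\|_{\mathbf x}^2\le Cln^3/T\le C$. □

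### 4.2. Locating the exponents roughly

For a multiset $\mathbf t$ of positive numbers, write
$$q_{\mathbf t}(z)=\prod_{t\in\mathbf t}(1+z/t),\qquad \Phi_{\mathbf t}(s)=\sum_{t\in\mathbf t}(s-\log t)_+ .$$
Integration by parts gives $\log(1+z/t)=\int_{\mathbb R}ze^s(z+e^s)^{-2}(s-\log t)_+\,ds$. Suppose that $\mathbf t,\mathbf t^*\subset[1,e^{L_0}]$ have equal size. Put $r=q_{\mathbf t^*}/q_{\mathbf t}$ and $\Psi=\Phi_{\mathbf t^*}-\Phi_{\mathbf t}$. Since $\Psi$ is zero for $s\le0$ and constant for $s\ge L_0$,
$$\log r(z)=\int_0^{L_0}\frac{ze^s\,\Psi(s)}{(z+e^s)^2}\,ds+\frac{z\,\Psi(L_0)}{z+e^{L_0}},\qquad z\notin[-e^{L_0},-1]. \tag{4.1}$$
In particular, $|\log r|\le3\sup|\Psi|$ on the imaginary axis.

We change exponents by means of Fourier multipliers. Let $\Gamma$ be a finite set of positive numbers, let $p$ be a real polynomial of degree at most $|\Gamma|$, and put
$$m=\frac{p\,q_{\mathbf t}}{q_\Gamma\, q_{\mathbf t^*}},\qquad U_mg=e^u\,m(\partial)\big[e^{-u}g1_{[0,1]}\big]\quad\text{on }[0,1].$$
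Here $m(\partial)$ multiplies the Fourier transform by $m(iy)$. On $(0,1)$ we have $(q_\Gamma q_{\mathbf t^*})(\partial)[e^{-u}U_mg]=(pq_{\mathbf t})(\partial)[e^{-u}g]$. Consequently, for every multiset $\Lambda_1$,
$$U_m:\ V\big((1-\mathbf t)\cup\Lambda_1\big)\longrightarrow V\big((1-\mathbf t^*)\cup(1-\Gamma)\cup\Lambda_1\big). \tag{4.2}$$
If $\hat g_0$ is the Fourier transform of $e^{-u}g1_{[0,1]}$, Plancherel's theorem gives
$$\|g-U_mg\|_2^2\le C\int_{\mathbb R}|m(iy)-1|^2|\hat g_0(y)|^2dy. \tag{4.3}$$

**Lemma 6.** *For $0<\delta\le1$ there is a family $\mathcal N_\delta$ of multisets of size $n$ with*
$$\log|\mathcal N_\delta|\le H_\delta:=\min\Big\{n\log\Big(C+\frac{CL}{\delta n}\Big),\ C\sqrt{nL/\delta}\Big\}$$
*and the following property. To each $\Lambda\subset[-T_0,T_0]$ of size $n$ corresponds some $\Lambda^*\in\mathcal N_\delta$ such that, for all $\Lambda_1$ and all $g\in V(\Lambda\cup\Lambda_1)$, there is $g^*\in V(\Lambda^*\cup\Lambda_1)$ with $\|g-g^*\|_2\le C\delta\|g\|_2$.*

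**Proof.** Encode $\Lambda$ by $\mathbf t_-=\{1-\lambda:\lambda\le0\}$ and $\mathbf t_+=\{1+\lambda:\lambda>0\}$. We partition the multisets $\Lambda$ into classes within which $|\mathbf t_\pm|$ are constant and $\Phi_{\mathbf t_\pm}$ vary by at most $\delta$ in the uniform norm. This can be done in two ways.

First, let $s_1\le s_2\le\cdots$ be the logarithms of the elements of $\mathbf t$, and let $S_j=s_1+\dots+s_j$, with $S_0=0$. Since $\Phi_{\mathbf t}(s)=\max_j(js-S_j)$, it suffices to record all the integers $\lfloor S_j/\delta\rfloor$. They are determined by the integers $\lfloor s_j/\delta\rfloor$ and one carry bit for each $j$. Counting both signs, there are at most $2^n\binom{M+n-1}{n}$ classes, where $M=2\lfloor L_0/\delta\rfloor+2$. This gives the first bound.

Second, $\Phi_{\mathbf t}(L_0s)/(nL_0)$ is convex, $1$-Lipschitz and bounded by $1$ on $[0,1]$. Such functions can be covered by $\exp(C\varepsilon^{-1/2})$ uniform balls of radius $\varepsilon\le1$ (Bronshtein, 1976). Take $\varepsilon=\delta/(2nL_0)$. Together with the $n+1$ choices of $|\mathbf t_-|$, this gives the second bound.

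Use the smaller partition, and let $\mathcal N_\delta$ contain one member of each class. For $\mathbf t=\mathbf t_-$ and $m=1/r$, formulas (4.1)–(4.3) replace the nonpositive exponents of $\Lambda$ by those of $\Lambda^*$, with relative error at most $C\delta$. The reflected operator does the same for the positive exponents. Compose the two operators. □

### 4.3. Absorbing the remaining freedom

The next result is the source of the saturation. We shall use the kernel
$$G_\alpha(s)=\frac12\log\frac{\cosh s+\cos\alpha}{\cosh s-\cos\alpha}=2\sum_{j\text{ odd}}\frac{e^{-j|s|}\cos j\alpha}{j},\qquad0\le\alpha<\frac\pi2 .$$
It is positive and even, and it decreases in $|s|$ and in $\alpha$. Its integral over $\mathbb R$ is $I_\alpha=\pi(\pi/2-\alpha)$. Placing nodes with a linearly tapered density is a known device. See Trefethen et al. (2021), and Darrow (2026, Lemma 2.2) for an estimate parallel to (4.4) below.

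**Proposition 7.** *For each $\eta>0$ there is a multiset $\Delta$, independent of $f$, such that every $f\in\mathcal F$ is within $\|\cdot\|_{\mathbf x}$-distance $C_\eta$ of $V(\Lambda^*\cup\Delta)$ for some $\Lambda^*\in\mathcal N_1$. It satisfies $|\Delta|\le C_\eta L^2$. If $n\le L^3$ and $l$ is large, it satisfies $|\Delta|\le(\kappa+\eta)L^2$.*

**Proof.** Fix a small $\alpha\in(0,\pi/4)$, on which constants may depend. Let
$$\Omega=\{-e^{s+i\beta}:\ -\log2\le s\le L_0+\log2,\ |\beta|\le\alpha\}.$$

*Step 1: choice of $\Delta$.* Let $\nu(s)=(L_1-s)_+/(2I_\alpha)$. Choose points $s_j\in[-\log L,L_0+\log L]$ with $\int_{-\log L}^{s_j}\nu=j$, for all positive integers $j$ for which this is possible. Put $\Gamma=\{e^{s_j}\}$ and $\Delta=(1-\Gamma)\cup(\Gamma-1)$. Then $|\Delta|\le CL^2$. For $n\le L^3$,
$$|\Delta|\le2\int_{-\log L}^{L_0+\log L}\nu=\frac{\bar\tau(2-\bar\tau)+o(1)}{\pi^2-2\pi\alpha}\,L^2,$$
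which is at most $(\kappa+\eta)L^2$ if $\alpha$ is small enough.

Let $\mathcal B_\Gamma(z)=\prod_{\gamma\in\Gamma}(\gamma-z)/(\gamma+z)$. For $\zeta=-e^{s+i\beta}\in\Omega$,
$$\log|\mathcal B_\Gamma(\zeta)|\ge\sum_jG_\alpha(s_j-s)\ge\int_{\mathbb R}G_\alpha(s'-s)\nu(s')\,ds'-C\ge\frac{L_1-s}2-C. \tag{4.4}$$
The middle inequality has two ingredients. The counting function of the $s_j$ differs from the integral of $\nu$ by at most one, which costs at most $2G_\alpha(0)$. Extending the integral to $\mathbb R$ costs at most $C\int_{|v|\ge\log(L/2)}e^{-|v|}(L+|v|)\,dv\le C$. The last inequality is Jensen's, since $\nu$ is convex and $G_\alpha$ is even. Thus
$$|\mathcal B_\Gamma|^{-1}\le C\min\{1,\sqrt{|\zeta|/T}\}\quad\text{on }\Omega .$$

*Step 2: a multiplier close to one.* Let $f^\circ\in V(\Lambda)$ be given by Lemma 5, and let $\Lambda^*\in\mathcal N_1$ represent the class of $\Lambda$. Form $r$ from the nonpositive exponents, as in Lemma 6. On $\partial\Omega$ we have $|\zeta+e^s|\ge c(|\zeta|+e^s)$ for $0\le s\le L_0$. Therefore (4.1) gives $|r|\le C$ there.

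For $z\notin\Omega$, define the Hermite remainder
$$E(z)=\frac{z\mathcal B_\Gamma(z)}{2\pi i}\oint_{\partial\Omega}\frac{r(\zeta)}{\zeta\mathcal B_\Gamma(\zeta)}\frac{d\zeta}{z-\zeta}.$$
Then $E/(z\mathcal B_\Gamma)$ is the sum of the principal parts of $r/(z\mathcal B_\Gamma)$ in $\Omega$. The latter function vanishes at infinity, and its other poles are simple and lie in $\{0\}\cup\Gamma$. Hence $r-E=p/q_\Gamma$ for a real polynomial $p$ of degree at most $|\Gamma|$.

Set $m=(r-E)/r$, which has the form required in (4.2). On the imaginary axis, $|\mathcal B_\Gamma|=1$ and $|r|\ge e^{-3}$. Also $|iy-\zeta|\ge c(|y|+|\zeta|)$ for $\zeta\in\partial\Omega$. Therefore
$$|m(iy)-1|\le C\oint_{\partial\Omega}\frac{|y|}{|y|+|\zeta|}\min\Big\{1,\sqrt{\frac{|\zeta|}T}\Big\}\frac{|d\zeta|}{|\zeta|}\le C\min\Big\{L,\sqrt{\frac{|y|}T}\Big\}.$$

*Step 3: the error.* By (2.1), the Fourier transform of $e^{-u}f^\circ1_{[0,1]}$ is bounded by $Cn/(1+|y|)$. Write $U_-=U_m$. From (4.3),
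$$\|f^\circ-U_-f^\circ\|_2^2\le Cn^2\int_{\mathbb R}\frac{\min\{L^2,|y|/T\}}{1+y^2}\,dy\le\frac{Cn^2L}T .$$
The reflected construction for the positive exponents gives an operator $U_+$ satisfying the same bound. Its norm on $L^2$ is at most $CL$. By (4.2), $U_+U_-f^\circ\in V(\Lambda^*\cup\Delta)$. The difference
$$f^\circ-U_+U_-f^\circ=(f^\circ-U_+f^\circ)+U_+(f^\circ-U_-f^\circ)$$
has squared $L^2$ norm at most $Cn^2L^3/T$, and it has at most $CnL^2$ exponents. By (3.1), its squared design norm is at most $Cln^3L^5/T=C$. Lemma 5 completes the proof. □

## 5. Balancing estimation and approximation errors

**Proposition 8.** *For $0<\eta<1/2$ and $\delta=c\eta^{3/2}$, with $c$ sufficiently small,*
$$D_{n,l}\le\big(\sqrt{n+|\Delta|}+\sqrt{2H_1}\big)^2+C_\eta, \tag{5.1}$$
$$D_{n,l}\le\frac{\big(\sqrt{2(1+\eta)n}+\sqrt{2H_\delta}\big)^2}{(1-\eta)^2}+C(1+\eta^2n). \tag{5.2}$$

**Proof.** Lemma 4 and Proposition 7 give (5.1).

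For (5.2), let $M(v)$ be the minimax risk over $\mathcal F$ for the loss $\|\cdot\|_{\mathbf x}^2$ at noise variance $v$. By adding and subtracting independent noise, split the observation into two independent ones with variances $v/\eta$ and $v/(1-\eta)$. From the first, construct $\tilde f\in\mathcal F$ with $\mathbb E\|\tilde f-f\|_{\mathbf x}^2\le5M(v/\eta)$. This is done by projecting a nearly minimax estimator approximately onto $\mathcal F$. Let $\tilde\Lambda$ be the exponents of $\tilde f$, and put $j=\lceil\eta n\rceil$.

For $\Lambda^*\in\mathcal N_\delta$, let $W_{\Lambda^*}\subset\mathbb R^l$ be spanned by the sampled space $V(\Lambda^*\cup\tilde\Lambda)$ and the first and last $j-1$ coordinate vectors. Its dimension is at most $2(1+\eta)n$.

Apply Lemma 6 to $g=f^\circ-\tilde f$ with $\Lambda_1=\tilde\Lambda$. Then $\tilde f+g^*\in V(\Lambda^*\cup\tilde\Lambda)$ and $g-g^*\in\mathcal E_{3n}$. Using (3.1), and then (3.2) and (2.1), we obtain
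$$\operatorname{dist}(f^\circ,W_{\Lambda^*})^2\le C\eta^{-1}\delta^2\,l\|g\|_2^2\le C\eta^{-1}\delta^2\big(\|g\|_{\mathbf x}^2+n\big).$$
Now apply Lemma 4 to the second observation, conditionally on the first. Write $R=(\sqrt{2(1+\eta)n}+\sqrt{2H_\delta})^2$. By Lemma 5 and the choice of $\delta$,
$$M(v)\le\frac{vR}{1-\eta}+\eta^2M(v/\eta)+C(1+\eta^2n)\qquad\text{for all }v>0 .$$
Since $M\le lB^2$, iterating this inequality gives (5.2). □

**Proof of the upper bounds in Theorem 1.** In each case we let $l\to\infty$ first and then $\eta\to0$.

If $n/L\to\infty$, then $H_\delta=o(n)$ for each fixed $\delta$. So (5.2) gives $(2+o(1))n$. Inequality (5.1) gives $(1+o(1))(n+\kappa L^2)$ when $n\le L^3$, and $(1+o(1))n$ when $n>L^3$.

If $n/L\to0$, then $H_\delta\le n\log(L/n)+C_\delta n$, and (5.2) gives $(2+o(1))n\log(L/n)$. If $n\asymp L$, it gives $O(n)$. □

## 6. Lower bounds

We identify functions with their vectors of values on the design.

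**Lemma 9.** *Let $\theta$ be a Gaussian vector in $\mathbb R^l$ whose covariance has rank $d\to\infty$ and whose smallest nonzero eigenvalue tends to infinity. Suppose that, on an event of probability $e^{-o(d)}$ determined by $\theta$, there is $f_\theta\in\mathcal F$ with $\|f_\theta-\theta\|_{\mathbf x}\le1$. Then $D_{n,l}\ge(1-o(1))d$.*

**Proof.** Suppose first that $\theta+\sigma\xi$ is observed. The posterior is Gaussian, and its covariance has $d$ eigenvalues equal to $(1-o(1))\sigma^2$. Fix $\eta>0$. By Anderson's inequality and the lower tail bound for $\chi^2_d$, every estimator satisfies
$$\mathbb P\big(|\hat\theta-\theta|^2\le(1-\eta)\sigma^2d\big)\le e^{-c_\eta d}.$$
This probability still tends to zero after conditioning on the given event. Replacing the mean $\theta$ by $f_\theta$ introduces a likelihood ratio with second moment at most $e^{1/\sigma^2}$. By the Cauchy–Schwarz inequality, the probability again tends to zero. Thus the Bayes risk for the prior $f_\theta$ is at least $(1-o(1))\big(\sigma\sqrt{(1-\eta)d}-1\big)^2$. □

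### 6.1. The cost of the coefficients

**Proposition 10.** *If $n\to\infty$ and $n=o(l)$, then $D_{n,l}\ge(1-o(1))n$.*

**Proof.** The polynomials in $u$ of degree less than $n$ form the space $V(0,\dots,0)$. Write them as $p=\sum_{j<n}\theta_j\cos j\phi$, where $u=(1-\cos\phi)/2$.

The quadratic form $\int_{[0,\eta]\cup[\pi-\eta,\pi]}p^2d\phi$ in $\theta$ has trace at most $2\eta n$. It is therefore at most $|\theta|^2$ on a subspace $W$ of dimension at least $(1-2\eta)n$. Since $\int_0^\pi p^2d\phi\ge\pi|\theta|^2/2$, we have $\|p\|_2^2\ge c_\eta|\theta|^2$ on $W$. Also
$$\int_0^1|pp'|\,du=\int_0^\pi|p\,\partial_\phi p|\,d\phi\le\pi n|\theta|^2 .$$
By (3.2), $\|p\|_{\mathbf x}^2\ge c_\eta l|\theta|^2$ on $W$ for large $l$.

Take $\theta$ centered Gaussian on $W$, with variance $(nl)^{-1/2}$ in every direction. The nonzero covariance eigenvalues of the sampled polynomial are at least $c_\eta\sqrt{l/n}$, while each value of $p$ has variance at most $\sqrt{n/l}$. By Bernstein's inequality, $\|p\|_\infty$ is at most twice the maximum of $|p|$ over $4n+1$ equispaced angles in $[0,\pi]$.

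For a centered Gaussian vector, $\mathbb P(\max_i|X_i|\le t)\ge\prod_i\mathbb P(|X_i|\le t)$ (Šidák, 1967). Hence $\mathbb P(\|p\|_\infty\le B)=e^{-o(n)}$. Apply Lemma 9 and let $\eta\to0$. □

### 6.2. The cost of the exponents

Let $\|\cdot\|_+$ be the norm of $L^2(0,\infty)$. We call $t$ the *rate* of $e^{-tu}$. The following estimates are of a standard kind (cf. Borwein & Erdélyi, 1995).

**Lemma 11.** *If $h$ has $m$ rates, counted with multiplicity, all at least $t_0>0$ and with sum $S$, then*
$$\|h'\|_+\le2S\|h\|_+,\qquad\sup_{u\ge0}|h|\le2\sqrt S\,\|h\|_+,\qquad\|h(\cdot+\tfrac12)\|_+\le e^{-t_0/2}(1+S)^m\|h\|_+ .$$

**Proof.** In a suitable orthonormal basis $(e_j)$, differentiation has a triangular matrix $X$ whose diagonal entries are the negatives of the rates. Integration by parts gives $X+X^{\mathsf T}=-vv^{\mathsf T}$, where $v_j=e_j(0)$. So $|v|^2=2S$, and both $X$ and its strictly triangular part have Hilbert–Schmidt norm at most $2S$. This proves the first bound, and the second follows from $h(u)^2\le2\|h\|_+\|h'\|_+$.

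Expand $e^{X/2}$ by Duhamel's formula in powers of the strictly triangular part. Terms of order at least $m$ vanish, so $\|e^{X/2}\|\le e^{-t_0/2}\sum_{j<m}S^j/j!$. □

**Proposition 12.** *If $n\to\infty$ and $n\le L^3$, then $D_{n,l}\ge(1-o(1))\big(n+\min\{n,\kappa L^2\}\big)$.*

**Proof.** Fix a small $\eta\in(0,\bar\tau/3)$ and put $k=\lfloor n/2\rfloor$. We construct an almost flat family of $k$-term sums near each endpoint. The use of a Blaschke product as its center is suggested by the Hankel approximation theory of Adamjan, Arov, and Krein (1971).

*Step 1: rates that can be resolved.* On $[\eta L,(\bar\tau-2\eta)L]$, consider the density $\nu(s)=((1-\eta)L-s)/\pi^2$. Starting at the left end, place points one unit of $\nu$-mass apart. There are at least $(\kappa-C\eta)L^2/2$ of them, and they are at least $\pi^2/L$ apart. Keep $d$ of them, where $d$ is the smaller of their number and $k-1$. Let $\Gamma$ be the set of their exponentials.

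Let $\gamma=e^s\in\Gamma$. Since $G_0$ decreases in $|s|$, each term of the sum below is at most an integral over the adjacent interval of unit mass on the side of $s$. Thus
$$\sum_{\gamma'\in\Gamma\setminus\{\gamma\}}\log\Big|\frac{\gamma+\gamma'}{\gamma-\gamma'}\Big|\le\int_{\mathbb R}G_0(v)\Big(\nu(s)+\frac{|v|}{\pi^2}\Big)dv=\frac12\log\frac{l^{1-\eta}}\gamma+C. \tag{6.1}$$

*Step 2: a center and a linear space.* Let $t_0=l^\eta/2$, and let $\Sigma$ consist of $\Gamma$ and $k-1-d$ copies of $t_0$. Let $f_0$ have Laplace transform
$$F_0(z)=\frac{\mathcal B_\Sigma(z)}{L^2(z+t_0)},\qquad\mathcal B_\Sigma(z)=\prod_{t\in\Sigma}\frac{t-z}{t+z}.$$
Since $|\mathcal B_\Sigma(iy)-\mathcal B_\Sigma(\infty)|\le\min\{2,2kl/|y|\}$, Fourier inversion gives $\sup|f_0|\le C/L$.

Let $\mathcal W$ be the space of functions $h$ with Laplace transform
$$F_h=\frac P{q_\Sigma}-F_0\varphi,\qquad\deg P<k-1,\qquad\varphi(z)=\sum_{\gamma\in\Gamma}\frac{\theta_\gamma\gamma}{z+\gamma},$$
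where $P$ and the $\theta_\gamma$ are real. The first summand is the transform of an element of $V(-\Sigma)$. The second vanishes on $\Sigma$, with multiplicity, so it is the transform of a function orthogonal to $V(-\Sigma)$. In particular, $\dim\mathcal W=k-1+d$.

*Step 3: a ball of $\mathcal W$ almost lies in the model.* Suppose that $\|h\|_+\le L^3/\sqrt l$. By orthogonality, and since $|\mathcal B_\Sigma(iy)|=1$, the function with transform $\varphi/(z+t_0)$ has norm at most $L^5/\sqrt l$. Its coefficient of $e^{-\gamma u}$ is $\theta_\gamma\gamma/(t_0-\gamma)$, whose modulus is at least $|\theta_\gamma|$.

By the classical Müntz distance formula, the distance in $L^2(0,\infty)$ from $e^{-\gamma u}$ to the span of exponentials with other rates $t$ is $(2\gamma)^{-1/2}\prod_t|(\gamma-t)/(\gamma+t)|$. The factor for $t=t_0$ is at least $1/3$. Combining this with (6.1) gives $|\theta_\gamma|\le CL^5l^{-\eta/2}$. Hence, for large $l$,
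$$\sum_\gamma|\theta_\gamma|\le l^{-\eta/3}. \tag{6.2}$$

The discs $|z+\gamma|\le\gamma/L$ are disjoint, and on their boundaries $|\varphi|\le CLl^{-\eta/3}<1$. By Rouché's theorem, the real polynomial $q_\Gamma(1+\varphi)$ of degree $d$ has exactly one zero in each disc. By symmetry, these zeros are real. Therefore
$$F=\frac{F_0+P/q_\Sigma}{1+\varphi}$$
is the Laplace transform of some $f_h\in\mathcal E_k$ with real rates in $[t_0,2l^{\bar\tau-2\eta}]$.

We have the identity $F-F_0-F_h=-F_h\varphi/(1+\varphi)$. By (6.2), $|\varphi|\le l^{-\eta/3}$ on the imaginary axis, so
$$\|f_h-f_0-h\|_+\le2l^{-\eta/3}\|h\|_+. \tag{6.3}$$
Each of $h$ and $f_h-f_0$ has at most $2k$ rates, with sum at most $l^{1-\eta}$. By (6.3) and Lemma 11, $\sup|f_h-f_0|\le CL^3l^{-\eta/2}$. Thus $\sup|f_h|\le B/2$ for large $l$.

*Step 4: the prior.* For $h_1,h_2\in\mathcal W$, put $g(u)=h_1(u)+h_2(1-u)$. By Lemma 11, the norm of $h_i$ on $[1/2,\infty)$ is $o(\|h_i\|_+)$. It follows that
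$$\|g\|_2^2\sim\|h_1\|_+^2+\|h_2\|_+^2,\qquad\|g'\|_2=o(l)\|g\|_2 .$$
By (3.2), $\|g\|_{\mathbf x}^2\ge cl(\|h_1\|_+^2+\|h_2\|_+^2)$.

Let $h_1,h_2$ be independent centered Gaussian elements of $\mathcal W$, with variance $L^2/l$ in every direction. Put $\theta=f_0(u)+f_0(1-u)+g(u)$. Its covariance on the design has rank $2(k-1+d)$, and its nonzero eigenvalues are at least $cL^2$.

Since $\mathbb E\|h_i\|_+^2\le L^5/l$, both norms are at most $L^3/\sqrt l$ with probability tending to one. On that event, $f_\theta=f_{h_1}(u)+f_{h_2}(1-u)$ belongs to $\mathcal F$. By (6.3) and (3.1),
$$\|f_\theta-\theta\|_{\mathbf x}^2\le CnL^6l^{-2\eta/3}\to0 .$$
Finally, $2(k-1+d)\ge n-3+\min\{n-3,(\kappa-C\eta)L^2\}$. Apply Lemma 9 and let $\eta\to0$. □

### 6.3. The cost of searching among scales

For few terms we embed the sparse normal means problem of Donoho, Johnstone, Hoch, and Stern (1992).

**Proposition 13.** *If $n=o(L)$, then $D_{n,l}\ge(2-o(1))n\log(L/n)$.*

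**Proof.** Fix $\eta\in(0,1)$ and a large $K$. Consider the rates $t_j=K^j\le l^{\bar\tau/2}$, $j\ge1$. Lemma 3 gives $\|e^{-tu}\|_{\mathbf x}^2\asymp l/t$ for $1\le t\le\sqrt l$. Let $v_j$ be positive multiples of $e^{-t_ju}$ with $\|v_j\|_{\mathbf x}=1+o(1)$ uniformly in $j$. Then $\langle v_i,v_j\rangle_{\mathbf x}\le CK^{-|i-j|/2}$. For large $K$, the Gram matrix therefore has all its eigenvalues in $[1-\eta,1+\eta]$.

Form $n$ disjoint blocks of $m\asymp L/n$ indices, and choose one index uniformly and independently from each block. Give each chosen $v_j$ the coefficient $\mu\sigma/\sqrt{1+\eta}$, where $\mu=(1-\eta)\sqrt{2\log m}$. The resulting sum has uniform norm at most $C\mu l^{-1/4}$, so it belongs to $\mathcal F$.

By the bounds on the Gram matrix, the data can be simulated from observations of the coefficients in independent noise of variance $\sigma^2/(1+\eta)$. Moreover, after projecting an estimator on the span of the $v_j$, its loss is at least $1-\eta$ times its squared coefficient error.

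After rescaling, each block consists of $m$ observations with unit variance, one of which has mean $\mu$. That observation is $\mu+O_P(1)$, whereas the largest of the others is $(1+o_P(1))\sqrt{2\log m}$. So the posterior probability of the true index tends to zero in probability, and the Bayes risk of the block is at least $(1-o(1))\mu^2$. Hence
$$D_{n,l}\ge(1-o(1))\frac{1-\eta}{1+\eta}\,n\mu^2 .$$
Since $\log m\sim\log(L/n)$, letting $\eta\to0$ finishes the proof. □

**Proof of the lower bounds in Theorem 1.** In cases 1 and 3, use Proposition 12 when $n\le L^3$ and Proposition 10 when $n>L^3$. Case 2 is Proposition 13. □

## 7. Generalization error for random inputs

We use the following inequality of Erdélyi (2007, Theorem 2), again extended to repeated exponents by a limit. For $h\in V(\Lambda)$ with $|\Lambda|=k$,
$$\|h'\|_2\le C\Big(k^2+\sum_{\lambda\in\Lambda}|\lambda|\Big)\|h\|_2. \tag{7.1}$$

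**Proof of Theorem 2.** Regard $\rho$ as the law of the $u_i$. Let $\beta=(1-\tau)/3$, and divide $[0,1]$ into $J=\lceil l^{1-\beta}\rceil$ equal cells. Call a design *good* if every cell $I$ contains between $(1-1/L)l\rho(I)$ and $(1+1/L)l\rho(I)$ points. By Chernoff's bound, the design is good with probability $1-o(1/l)$. All estimates below are uniform over good designs.

*Step 1: the error on the design.* Since $\tau<1$, we have $T_0=T_*$ and $f^\circ=f$. Every exponential sum to which Lemma 3 is applied in Sections 4–6 has $O(n+L^2)$ exponents, each of size $O(Ll^\tau)$. For such $h$, (7.1) gives
$$\|h'\|_2\le C\big(l^{2\beta}+Ll^{1-2\beta}\big)\|h\|_2=o(J)\|h\|_2 .$$
Let $\bar h$ be the step function formed from the cell averages of $h$. On each cell, $|h-\bar h|^2\le J^{-1}\int_Ih'^2$. Thus $h-\bar h$ has size $o(\|h\|_2)$ in both $\|\cdot\|_\rho$ and $l^{-1/2}\|\cdot\|_{\mathbf x}$.

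On step functions these two norms agree up to a factor $1+o(1)$, so they do on $h$ as well. In particular, Lemma 3 holds for all the functions needed. The proof of Theorem 1 therefore applies to every good design.

The priors in Section 6 do not depend on the design, provided that we normalize $\|v_j\|_\rho=l^{-1/2}$ in Proposition 13. So the lower bounds on the Bayes risks can be averaged over good designs.

*Step 2: exchanging the two losses.* Let $\|\cdot\|_{(1)}$ and $\|\cdot\|_{(2)}$ denote $\|\cdot\|_\rho$ and $l^{-1/2}\|\cdot\|_{\mathbf x}$, in either order. Given an estimator $\hat f$, choose $\tilde f\in\mathcal F$ within $1/l$ of minimizing $\|\hat f-\tilde f\|_{(1)}$. Let $\Pi$ be the orthogonal projection onto step functions for $\|\cdot\|_{(1)}$, and put $\check f=\tilde f+\Pi(\hat f-\tilde f)$.

With $g=f-\tilde f\in\mathcal E_{2n}$, we have
$$\check f-f=\Pi(\hat f-f)+\Pi(g-\bar g)+(\bar g-g),\qquad\|g\|_{(1)}\le2\|\hat f-f\|_{(1)}+1/l .$$
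Step 1 now yields
$$\|\check f-f\|_{(2)}\le(1+o(1))\|\hat f-f\|_{(1)}+O(1/l).$$
One order of the norms transfers the upper bounds, and the other transfers the lower bounds. On a design that is not good, use the zero estimator, which adds $o(1/l)$ to the risk. □

## 8. Conclusions

We have determined the degrees of freedom of bounded FPM under Gaussian noise and a quasi-uniform design. The customary count $2n$ is too small when $n\ll\log l$, and it is asymptotically exact when $\log l\ll n\le\kappa\log^2l$. Beyond that point, and as long as $n=o(l)$, the exponents together cost only $\kappa\log^2l$ to leading order. Once $n\gg\log^2l$, the whole nonlinear model is asymptotically as easy to learn as ordinary polynomials with $n$ coefficients.

Several problems remain for further research. When $n\asymp\log l$, we have found the order of the risk but not its constant. For random inputs, Theorem 2 requires $\tau<1$ and $n\le l^{(1-\tau)/3}$. Our estimators aggregate many linear fits, use the value of $n$, and are not claimed to be computationally efficient. It would be interesting to know whether least squares with free exponents attains the same constants.
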